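# The discrimination power attainable by projection pursuit with Hölder densities

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Projection pursuit discriminant analysis selects a direction and then builds a rule on it. We determine how well the first step can be done when the dimension is fixed, the data are bounded and the projected densities lie in a known, sufficiently large Hölder ball of order $s$. With $N$ observations, the minimax loss of discrimination power has exact order $r_N=N^{-s/(2s+1)}(\log N)^{-(s+1)/(2s+1)}$. If all variables but one are independent noise, up to an error $\Delta$ in total variation, the order becomes $N^{-2s/(4s+1)}+\min\{(\Delta r_N)^{1/2},r_N\}$, apart from a logarithmic factor in the first term. One procedure attains this for every $\Delta$. Plug-in indices based on compactly supported Lipschitz kernels or linear wavelet estimators, with deterministic bandwidths in the usual range, cannot improve on $N^{-s/(2s+1)}$ even when $\Delta=0$. We also obtain the exact minimax rate for estimating the Bayes risk of compactly supported Hölder densities in any fixed dimension.

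*Some key words:* Bayes risk; Discriminant analysis; Hölder class; Minimax; Nonsmooth functional; Projection pursuit.

## 1. INTRODUCTION

Projection pursuit discriminant analysis (Posse, 1992) estimates the group densities along each direction and retains the direction with the smallest estimated probability of misclassification. Renaud (2002) bounds the error of the wavelet version of this index by the error of the density estimators, which is of order $N^{-s/(2s+1)}$. He argues that selecting the direction and constructing the regions are different problems, and compares estimators by the true error rate of the directions that they select. He leaves open how the smoothing should reflect the integral form of the index, and whether higher-order kernels help.

Behind these questions lies a more basic one: how good a direction can any method find? We answer it for bounded data of fixed dimension whose projected densities have known Hölder smoothness. Without further structure, the rate $N^{-s/(2s+1)}$ can be beaten by a power of $\log N$, which we identify. When one variable carries the discrimination and the others are independent noise, it can be beaten by a power of $N$. A square-root law joins the two cases. In contrast, $N^{-s/(2s+1)}$ is the minimax rate for learning a univariate rule (Yang, 1999), so a good direction can be found with fewer data than are needed to exploit it.

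The main tool is a new estimator of an $L_1$ norm. It gives the exact rate for the Bayes risk over Hölder classes, and thereby closes, in the sampling model, a logarithmic gap that goes back to Lepski et al. (1999).

Notation and earlier work are given in § 2. In § 3 we construct the estimator and apply it to the Bayes risk and to the projection index. The main result, on the selected direction, is in § 4, together with a lower bound for plug-in indices. Section 5 treats more than two groups. The longer proofs are in the Appendix.

## 2. BACKGROUND

### 2·1. *Discriminant analysis and projection pursuit*

We observe $N$ independent copies of $(X,Y)$, with distribution $P$. Here $X\in R^M$, and $Y$ equals $1$ in the first group and $-1$ in the second. Let $p_g$ be the density of group $g$ multiplied by its prior probability, and put $f=p_1-p_2$. A superscript $\theta$ denotes the marginal along the unit vector $\theta$. The Bayes risk and the projection index are

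$$\Pi^*=\tfrac12(1-\|f\|_1),\qquad \Pi(\theta)=\tfrac12(1-\|f^\theta\|_1).$$

The discrimination power lost by selecting $\theta$ is $\mathscr L(\theta)=\Pi(\theta)-\inf_\xi\Pi(\xi)$.

Let $\ell$ be the largest integer strictly smaller than $s>0$. The ball $\mathscr H(s,B)$ consists of the functions whose derivatives of orders $0,\ldots,\ell$ are bounded by $B$, and whose derivatives of order $\ell$ are Hölder with exponent $s-\ell$ and constant $B$. We use two classes of distributions with $|X|\le1$. In $\mathscr F$, each $p_g$ belongs to $\mathscr H(s,B)$ on $R^M$. In $\mathscr P$, each $p_g^\theta$ belongs to $\mathscr H(s,B)$ on $R$, for every $\theta$. Renaud (2002) imposes an integrated, Besov, version of the latter condition.

Throughout, $s$, $B$ and $M$ are fixed and known, and $N$ is sufficiently large. We assume that $B\ge B_0(s,M)\ge 1$, which leaves room for the constructions in the lower bounds. Positive constants $c$ and $C$ may change from line to line. They do not depend on $N$, on $P$ or on the quantity $\Delta$ introduced next.

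### 2·2. *Noise variables*

In all five scenarios of Renaud (2002, Table 1), one variable discriminates and the others are independent of both that variable and the group. We measure departure from this structure as follows. Let

$$\Gamma=\{(\theta,b):|\theta|=1,\ \theta'b=1,\ |b|\le B\}.$$

Given an independent copy $X^\circ$ of $X$, define

$$\tilde X=(\theta'X)b+\{X^\circ-(\theta'X^\circ)b\}.\tag{2·1}$$

Thus $\tilde X$ keeps the projection of $X$ and borrows the other variables from a second individual. Let $\Delta(\theta,b)$ be the total variation distance between the laws of $(X,Y)$ and $(\tilde X,Y)$, and put $\Delta(P)=\inf_\Gamma\Delta(\theta,b)$.

We have $\Delta(\theta,b)=0$ exactly when $X-(\theta'X)b$ is independent of $(\theta'X,Y)$. The law of this noise is unknown. Since $\Delta(P)\le1$ always, the condition $\Delta(P)\le\Delta$ ranges from the exact noise model to no model at all.

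### 2·3. *Earlier work*

For a Hölder signal in Gaussian white noise, Lepski et al. (1999) estimate the $L_1$ norm at rate $(N\log N)^{-s/(2s+1)}$, and give a lower bound that is smaller by a power of $\log N$. Han et al. (2020) show that the former rate is exact over Besov balls with finite integrability index. To our knowledge the Hölder case has remained open. Theorem 1 shows that, for densities, its rate is strictly faster than the Besov rate.

We borrow two ideas from Lepski et al. (1999): Fourier approximation of $|x|$ followed by unbiased estimation, and lower bounds from priors with matching moments; see also Cai & Low (2011). Discarding high-order terms at fine resolutions appears in the treatment of cubic functionals by Kerkyacharian & Picard (1996). The new step is to truncate an exponential at a degree that decreases geometrically with the resolution level.

The exponent $2s/(4s+1)$ is that of nonparametric testing (Ingster & Suslina, 2003). Square-root laws occur in tolerant testing of a single hypothesis (Canonne et al., 2022; Kania et al., 2025), and Lemma 3 below is a version of the moment constructions used there. Our reduction of the choice of direction to such tests rests on the idea of deficiency (Le Cam, 1964).

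In single-index regression, the direction can be estimated at rate $N^{-1/2}$ under nondegeneracy conditions (Hristache et al., 2001), and the regression function at the univariate rate (Gaïffas & Lecué, 2007). We do not assume that the best direction is unique or well separated from its competitors.

## 3. CONVERGENCE OF THE ESTIMATED INDEX

### 3·1. *An estimator of the $L_1$ norm*

By a *signed sample* for a function $f\in\mathscr H(s,B)$ on $R^q$ we mean $N$ independent copies of a pair $(U,Y)$ such that $|U|\le B$, $|Y|\le1$, the density of $U$ is at most $B$, and $E\{Y\varphi(U)\}=\int\varphi f$ for all bounded $\varphi$. In applications $B$ may be replaced by a larger constant. Put

$$h=(\log N/N)^{1/(2s+q)},\qquad r=r_{N,q}=h^s/\log N,\qquad \Omega=\varepsilon/r,$$

where $\varepsilon\in(0,1)$ is a small constant. Define

$$\Phi(x)=\frac2\pi\int_0^\Omega\frac{1-\cos\omega x}{\omega^2}\,d\omega,\qquad H(x)=\min(x^2/r,|x|).$$

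The substitution $u=\omega|x|$ shows that

$$0\le|x|-\Phi(x)\le Cr,\qquad cH(x)\le\Phi(x)\le CH(x).\tag{3·1}$$

It is therefore enough to estimate $\exp\{i\omega f(t)\}$ for $\omega\le\Omega$.

Let $K$ be a bounded kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\ldots,\ell$, and write $K_h=h^{-q}K(\cdot/h)$. Let $J$ be the least integer with $2^{Js}\ge\log N$. Set $h_j=2^{-j}h$ and

$$\kappa_0=K_h,\qquad \kappa_j=K_{h_j}-K_{h_{j-1}}\quad(j\ge1),\qquad y_j=\kappa_j*f,\qquad f_J=\sum_{j=0}^Jy_j.$$

By the Hölder condition, $\|f-f_J\|_\infty\le Cr$ and $\|y_j\|_\infty\le C_1h^s2^{-js}$ for $j\ge1$, where $C_1$ is known.

Take disjoint subsamples whose sizes are independent Poisson variables with means $n_j=2^{-j-3}N$, for $j=0,\ldots,J$. The data are exhausted with probability at most $e^{-cN}$. All our losses are bounded, so we ignore this event and calculate as if the supply were unlimited. For each $t$, form the polynomial

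$$G_j(z)=\prod_{l\in\text{subsample }j}\{1+zY_l\kappa_j(t-U_l)/n_j\}=\sum_{m\ge0}a_{jm}z^m.$$

For $j\ge1$, let $\bar G_j$ be its truncation at degree

$$D_j=\lceil e^2\lambda_j+2\log\log N\rceil,\qquad \lambda_j=1+C_1\varepsilon2^{-js}\log N.$$

Note that $\Omega|y_j|\le\lambda_j$. The estimator is $S=\int T(t)\,dt$, where

$$T(t)=\frac2\pi\int_0^\Omega\frac{1-\operatorname{Re}Z(\omega)}{\omega^2}\,d\omega,\qquad Z(\omega)=G_0(i\omega)\prod_{j=1}^J\bar G_j(i\omega).\tag{3·2}$$

Without truncation, $Z(\omega)$ would be unbiased for $\exp\{i\omega f_J(t)\}$, but its variance would be far too large. After truncation, level $j$ costs a factor of about $\exp(CjD_j)$. The pointwise bound on $y_j$ allows $\sum_j jD_j$ to be a small multiple of $\log N$. This is where Hölder smoothness gives more than Besov smoothness.

**LEMMA 1.** *Let $\gamma>0$. If $\varepsilon$ is small enough, then, for every signed sample,*

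$$\Big|E(S)-\int\Phi(f_J)\Big|\le\frac1{\log N}\min\Big\{r,\int H(f)\Big\},\qquad \operatorname{var}(S)\le N^{\gamma-1}.$$

*In particular, $|E(S)-\|f\|_1|\le Cr$.*

The proof is in the Appendix.

### 3·2. *The Bayes risk and the projection index*

**THEOREM 1.** *For every $s>0$ and $M\ge1$,*

$$\inf_{\hat\Pi}\sup_{P\in\mathscr F}E|\hat\Pi-\Pi^*|\asymp\frac1{\log N}\Big(\frac{\log N}N\Big)^{s/(2s+M)}.$$

*Proof.* Apply Lemma 1 with $q=M$ and $\gamma<M/(2s+M)$, and truncate $(1-S)/2$ to $[0,1]$. The bias is $O(r)$ and the standard deviation is $o(r)$. The lower bound is in the Appendix. □

For projections we take $q=1$ and write

$$r_N=r_{N,1},\qquad \tau_N=(\log N/N)^{2s/(4s+1)}.$$

Note that $\tau_N=o(r_N)$. The next lemma, also proved in the Appendix, provides error probabilities small enough for a search over directions. It adds a statistic that remains informative when $\|f\|_1$ is much smaller than $r_N$.

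**LEMMA 2.** *For every $A>0$ there are statistics $S^*$ and $V$ of a univariate signed sample such that, with probability at least $1-N^{-A}$,*

$$|S^*-\|f\|_1|\le Cr_N,\tag{3·3}$$

$$c\int H(f)-C\tau_N^2/r_N\le V\le C\int H(f)+C\tau_N^2/r_N.\tag{3·4}$$

We also need a continuity property. Suppose that $(U,Y)$ and $(\check U,Y)$ generate signed samples for $f$ and $\check f$, and that $|U-\check U|\le\delta\le1$. Convolve both functions with a smooth probability kernel of width $a=\delta^{1/2}$. Each moves by at most $Ca^{\min(s,1)}$ in $L_1$, and the two convolutions differ by at most $C\delta/a$ in $L_1$. Hence

$$\|f-\check f\|_1\le C\delta^{\min(s,1)/2}.\tag{3·5}$$

**THEOREM 2.** *There is an estimated index $\hat\Pi(\cdot)$ with*

$$\sup_{P\in\mathscr P}E\sup_\theta|\hat\Pi(\theta)-\Pi(\theta)|\le Cr_N.$$

*No estimator has maximum risk of smaller order, even at a single fixed direction.*

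*Proof.* By (3·5), there is a net of at most $N^C$ directions such that $\Pi$ changes by at most $1/N$ when a direction is moved to its nearest net point. On the net, let $\hat\Pi(\theta)$ be $(1-S^*)/2$, computed from the pairs $(\theta'X_l,Y_l)$ and truncated to $[0,1]$. Extend it by nearest points. Then (3·3) and a union bound give

$$\sup_\theta|\hat\Pi(\theta)-\Pi(\theta)|\le C_2r_N\tag{3·6}$$

with probability at least $1-1/N$. The lower bound is in the Appendix. □

## 4. CONVERGENCE OF THE SELECTED DIRECTION

### 4·1. *The minimax loss*

**THEOREM 3.** *Let $s>0$ and $M\ge2$. There is a direction $\hat\theta$, computed without knowledge of $\Delta$, such that, for all $\Delta\in[0,1]$,*

$$\sup_{P\in\mathscr P,\ \Delta(P)\le\Delta}E\mathscr L(\hat\theta)\le C\big[\tau_N+\min\{(\Delta r_N)^{1/2},r_N\}\big].\tag{4·1}$$

*Conversely, every estimator $\tilde\theta$, even one that uses $\Delta$, satisfies*

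$$\sup_{P\in\mathscr P,\ \Delta(P)\le\Delta}E\mathscr L(\tilde\theta)\ge c\big[N^{-2s/(4s+1)}+\min\{(\Delta r_N)^{1/2},r_N\}\big].\tag{4·2}$$

The bounds agree up to constants when $\Delta\ge\tau_N^2/r_N$. In particular, the minimax loss over the whole of $\mathscr P$ has exact order $r_N$. For smaller $\Delta$ they differ by a factor of order at most $(\log N)^{2s/(4s+1)}$, a gap that we have not closed.

The procedure prefers a direction from which every other projection can be simulated.

*Proof of* (4·1). For $(\theta,b)\in\Gamma$ and a unit vector $\xi$, let $\tilde f^\xi$ be the analogue of $f^\xi$ for the pair $(\tilde X,Y)$ of (2·1). Put $d=d_{\theta,b,\xi}=f^\xi-\tilde f^\xi$. With $\alpha=\xi'b$,

$$\xi'\tilde X=\alpha\,\theta'X+(\xi-\alpha\theta)'X^\circ.$$

Thus $\tilde f^\xi$ is obtained by rescaling the signed measure with density $f^\theta$ and convolving it with a probability measure. It follows that $\|\tilde f^\xi\|_1\le\|f^\theta\|_1$, and so

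$$\Pi(\theta)-\Pi(\xi)\le\tfrac12\|d\|_1\le\Delta(\theta,b).\tag{4·3}$$

At least one of $|\alpha|$ and $|\xi-\alpha\theta|$ is $1/2$ or more. The corresponding factor of the convolution lies in $\mathscr H(s,C)$. Hence $d\in\mathscr H(s,C)$, and in the same way $\xi'\tilde X$ has a bounded density.

Arrange the observations in pairs. From each pair return either $(\xi'X,Y)$ or $(\xi'\tilde X,-Y)$, according to a fair coin. This gives a signed sample of size $\lfloor N/2\rfloor$ for $d/2$. Let $V(\theta,b,\xi)$ be its statistic from Lemma 2.

By (3·5), $\Gamma$ has a net $\Gamma_N$ of at most $N^C$ points such that moving to the net changes $\Pi(\theta)$ by at most $1/N$, and changes every $d_{\theta,b,\xi}$ by at most $1/N$ in $L_1$. Let $\Theta_N$ be the set of its first components. Call a pair in $\Gamma_N$ admissible if

$$\hat\Pi(\theta)\le\min_{\xi\in\Theta_N}\hat\Pi(\xi)+(2C_2+2)r_N.$$

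Define $(\hat\theta,\hat b)$ as an admissible pair that minimises $\max_{\xi\in\Theta_N}V(\theta,b,\xi)$.

With probability at least $1-2/N$, inequality (3·6) holds and (3·4) holds for all the triples considered. We work on this event. Admissibility gives $\mathscr L(\hat\theta)\le Cr_N$, which settles the case $\Delta>r_N$.

Suppose that $\Delta(P)\le\Delta\le r_N$. By (4·3), some pair in $\Gamma_N$ has $\|d\|_1\le2\Delta+2/N$ for all $\xi$. Its loss is at most $\Delta+1/N\le2r_N$, so it is admissible. Since $H(x)\le|x|$, its statistics $V$ are all at most $C(\Delta+\tau_N^2/r_N)$. The same is then true of the selected pair. By (3·4),

$$\int H(d_{\hat\theta,\hat b,\xi})\le C(\Delta+\tau_N^2/r_N)\qquad(\xi\in\Theta_N).$$

The functions $d$ vanish outside a fixed interval. Splitting according to whether $|d|>r_N$ and using the Cauchy–Schwarz inequality, we obtain for the selected pair

$$\|d\|_1\le\int H(d)+C\Big\{r_N\int H(d)\Big\}^{1/2}\le C\{(\Delta r_N)^{1/2}+\tau_N\}.$$

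The first inequality in (4·3) completes the proof. □

The proof of (4·2) is in the Appendix. The nets have polynomial size, with a degree that grows with $M$. The procedure establishes what is attainable, and we make no claim about its performance in small samples.

### 4·2. *Comparison with plug-in indices*

Let $\mathscr K(x,y)$ be either $k(x-y)$, where $k$ is a compactly supported Lipschitz kernel of any order with integral one, or $\sum_m\phi(x-m)\phi(y-m)$, where $\phi$ is a compactly supported Lipschitz orthonormal scaling function. With a bandwidth $h$ common to all groups and directions, the plug-in index is $(1-\|\hat f^\theta\|_1)/2$, where

$$\hat f^\theta(t)=\frac1{Nh}\sum_{l=1}^NY_l\,\mathscr K(t/h,\theta'X_l/h).$$

**THEOREM 4.** *Let $M\ge2$ and let $B$ be sufficiently large, depending also on $\mathscr K$. There are distributions $P_N\in\mathscr P$ with $\Delta(P_N)=0$ that have the following property. For any deterministic bandwidths with $Nh\to\infty$ and $h\log N\to0$, with probability tending to one every minimiser $\tilde\theta$ of the plug-in index satisfies $\mathscr L(\tilde\theta)\ge cN^{-s/(2s+1)}$.*

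The proof is in the Appendix. Within this range, neither the bandwidth nor the order of the kernel can repair the index. Noise inflates $\|\hat f^\theta\|_1$ most where the projected data are widely spread, and this can outweigh a real difference between the groups. The theorem does not cover thresholded estimators or data-driven bandwidths.

## 5. MORE THAN TWO GROUPS

For $G$ groups, $\Pi^*=1-\int\max_gp_g$ and $\Pi(\theta)=1-\int\max_gp_g^\theta$. The definitions of $\mathscr F$, $\mathscr P$ and $\Delta(P)$ carry over, with the group label in place of $Y$.

**THEOREM 5.** *Theorems 1, 2 and 3 hold for every fixed $G\ge2$.*

*Proof.* The classes contain the two-group distributions, so the lower bounds persist.

For the upper bounds, let $p(t)\in R^G$ be the vector of weighted densities on $R^q$, and put $p_{(J)}=K_{h_J}*p$. From a further Poisson subsample of mean $N/4$, compute the kernel estimator $\check p$ with bandwidth $h$. Then $E|\check p(t)-p_{(J)}(t)|^2\le Ch^{2s}$.

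Put $W=h^s\log N$, and let $\chi$ be the triangular wave of period $4W$ that equals the identity on $[-W,W]$. The function

$$u\mapsto\max_g\{\check p_g(t)+\chi(u_g)\}-\max_g\check p_g(t)$$

is periodic, Lipschitz and bounded by $W$. Convolution with a Jackson kernel in each variable approximates it within $C/\Omega$ by a sum $\sum c_\omega e^{i\omega'u}$ over frequencies with $\max_g|\omega_g|\le\Omega$. There are at most $C(\log N)^{2G}$ terms, and $|c_\omega|\le W$.

Let $Z_\omega$ be the statistic $Z(\Omega)$ of (3·2), with $Y=\omega_g/\Omega$ in group $g$ and with $(2G+3)\log\log N$ replacing $2\log\log N$ in $D_j$. Set

$$T(t)=\max_g\check p_g(t)+\operatorname{Re}\sum_\omega c_\omega e^{-i\omega'\check p(t)}Z_\omega.$$

The calculations leading to (A·3) and (A·5) give

$$|EZ_\omega-e^{i\omega'p_{(J)}(t)}|\le CJ(\log N)^{-2G-3},\qquad E|Z_\omega|^2\le N^{C\varepsilon}.$$

The first error contributes $O(r)$ to the bias of $T(t)$. The event that $p_{(J)}-\check p$ leaves $[-W,W]^G$ contributes at most $CE|p_{(J)}-\check p|^2/W\le Cr$. Hence $T(t)$ has bias $O(r)$ for $\max_gp_g(t)$, and variance at most $h^{2s}N^{C\varepsilon}$. It depends only on observations within distance $h$ of $t$. Its integral over the unit ball therefore has bias $O(r)$ and, for small $\varepsilon$, variance at most $N^{\gamma-1}$. Theorem 1 follows, as does Theorem 2 after taking medians as in Lemma 2.

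For Theorem 3, use $d_g=p_g^\xi-\tilde p_g^\xi$ for each group, with the group indicator in place of $Y$, and add the $G$ statistics $V$. Since $\xi'\tilde X$ is a randomised function of $\theta'X$, its Bayes risk is at least $\Pi(\theta)$. Thus (4·3) becomes

$$\Pi(\theta)-\Pi(\xi)\le\sum_g\|d_g\|_1\le2\Delta(\theta,b),$$

and the rest of the proof changes only in its constants. □

## APPENDIX

### *Proof of Lemma* 1

The function $H$ is within a factor of two of the convex function equal to $x^2/r$ for $|x|\le r$ and to $2|x|-r$ otherwise. Also, $H(\lambda x)\le\max(1,\lambda^2)H(x)$. Jensen's inequality therefore gives

$$\int H(\kappa*f)\le2\max(1,\|\kappa\|_1^2)\int H(f).\tag{A·1}$$

Fix $t$. The generating functional of a Poisson process gives, for complex $z$,

$$EG_j(z)=e^{zy_j},\qquad E|G_j(z)|^2=\exp(2y_j\operatorname{Re}z+|z|^2v_j),\tag{A·2}$$

where $v_j=E\{Y^2\kappa_j(t-U)^2\}/n_j\le C2^{j(q+1)}/(Nh^q)$. As $Nh^{2s+q}=\log N$, we have

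$$\Omega^2v_j\le C\varepsilon^22^{j(q+1)}\log N.$$

In this proof, constants that multiply $\varepsilon$ or $\varepsilon^2$ do not depend on $\varepsilon$.

*The bias.* By (A·2), $E\bar G_j(i\omega)$ is the Taylor polynomial of $e^{i\omega y_j}$ of degree $D_j$. We have $\Omega|y_j|\le\lambda_j$, $\lambda_j\ge1$ and $D_j\ge e^2\lambda_j$. For $0\le\omega\le\Omega$ the Taylor error is therefore at most

$$\frac{|\omega y_j|^{D_j+1}}{(D_j+1)!}\le\frac{\omega^2}{\Omega^2}\min(\Omega^2y_j^2,1)\frac{\lambda_j^{D_j+1}}{(D_j+1)!}\le\frac{\omega^2}{\Omega^2}\min(\Omega^2y_j^2,1)e^{-D_j}.$$

These errors sum to at most $J(\log N)^{-2}\le1$. The subsamples are independent and the exponentials have modulus one, so

$$|EZ(\omega)-e^{i\omega f_J}|\le e\,\frac{\omega^2}{\Omega^2}\sum_{j=1}^Je^{-D_j}\min(\Omega^2y_j^2,1).\tag{A·3}$$

Now $\Omega^{-1}\min(\Omega^2y^2,1)\le\min\{r/\varepsilon,H(y)\}$. Integration over $\omega$ yields

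$$|ET(t)-\Phi\{f_J(t)\}|\le C(\log N)^{-2}\sum_{j=1}^J\min[r/\varepsilon,H\{y_j(t)\}].$$

The interchange with expectation is justified by (A·5) and (A·6) below. All terms vanish for $|t|>B+1$. Integrating over $t$, and using (A·1) and $J=O(\log\log N)$, proves the bound on the bias.

*The variance.* Write $\|\cdot\|$ for the root mean square of a random variable. Averaging (A·2) over the circle $|z|=\rho$ gives

$$\|a_{jm}\|\rho^m\le\exp(\rho|y_j|+\rho^2v_j/2).\tag{A·4}$$

For $j\ge1$ choose $\rho=\Omega2^{-j(q+1)}$. Then

$$\sum_{m\le D_j}\|a_{jm}\|\Omega^m\le2^{1+j(q+1)D_j}\exp(\lambda_j+C\varepsilon^22^{-j}\log N).$$

Moreover,

$$\sum_{j=1}^JjD_j\le C\varepsilon\log N+C(\log\log N)^3.$$

Write $F(z)=\prod_{j=1}^J\bar G_j(z)=\sum F_mz^m$. By independence and the triangle inequality, the last two displays imply that $\sum\|F_m\|\Omega^m\le N^{C\varepsilon}$. Since $F_0=1$, it follows that $\|F(i\omega)-1\|\le(\omega/\Omega)N^{C\varepsilon}$.

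For the remaining factor, (A·2) gives $\|G_0(i\omega)\|\le N^{C\varepsilon}$ and

$$\|G_0(i\omega)-e^{i\omega y_0}\|^2=e^{\omega^2v_0}-1\le(\omega/\Omega)^2N^{C\varepsilon}.$$

As $G_0$ and $F$ are independent,

$$\|Z(\omega)-e^{i\omega y_0}\|\le2(\omega/\Omega)N^{C\varepsilon}\qquad(0\le\omega\le\Omega).\tag{A·5}$$

Near the origin we need a second bound. Taking $\rho=2$ in (A·4) shows that $\sum_m\|a_{0m}\|\le C$. The polynomial $G_0F$ has real coefficients and constant term one. Its linear term does not contribute to $\operatorname{Re}Z$, and hence

$$\|1-\operatorname{Re}Z(\omega)\|\le C\omega^2N^{C\varepsilon}\qquad(0\le\omega\le1).\tag{A·6}$$

Use (A·6) on $(0,1/\Omega)$ and (A·5) on $(1/\Omega,\Omega)$. By Minkowski's inequality, the standard deviation of $T(t)$ is at most $C\Omega^{-1}N^{C\varepsilon}\log N$.

Finally, $T(t)$ and $T(t')$ are independent if $|t-t'|>2h$, because they then depend on disjoint parts of the Poisson processes. Thus

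$$\operatorname{var}(S)\le Ch^q\Omega^{-2}N^{C\varepsilon}\log^2N=C\varepsilon^{-2}N^{C\varepsilon-1}\log N,$$

which is at most $N^{\gamma-1}$ if $\varepsilon$ is small. The last assertion of the lemma follows from (3·1). □

### *Proof of Lemma* 2

Put $\gamma=1/\{(4s+1)(4s+2)\}$. A comparison of exponents shows that

$$\tau_N^2/r_N\ge N^{\gamma-1/2}.\tag{A·7}$$

Split the sample into a fixed odd number $k$ of equal blocks. Compute $S$ on each block, and let $S^*$ be the median. Below, $\Phi$, $h_J$ and $f_J$ refer to the block size, which changes $r$ and $H$ only by constant factors. By Lemma 1 and Chebyshev's inequality, each $S$ deviates from its mean by more than $\tau_N^2/r_N$ with probability $O(N^{-\gamma})$. The median does so with probability $O(N^{-\gamma k/2})$. For large $k$ this proves (3·3), and on the same event

$$\Big|S^*-\int\Phi(f_J)\Big|\le\frac C{\log N}\int H(f)+\frac{\tau_N^2}{r_N}.\tag{A·8}$$

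Next put $h'=\tau_N^{1/s}$, $\kappa=K_{h'}-K_{h_J}$ and $w=\kappa*f$. Then $|w|\le Cr_N$, so that $w^2/r_N\asymp H(w)$. Also $|f-f_J-w|\le C\tau_N$. By (3·1), (A·1) and the inequality $H(x+y+z)\le9\{H(x)+H(y)+H(z)\}$,

$$c\int H(f)-C\frac{\tau_N^2}{r_N}\le\int\Phi(f_J)+\frac{\|w\|_2^2}{r_N}\le C\int H(f).\tag{A·9}$$

It remains to estimate $\|w\|_2^2$. Let $\hat w_1$ and $\hat w_2$ be averages of $Y_l\kappa(\cdot-U_l)$ over two disjoint sets of $n$ observations. Their covariance operator $\Sigma$ on $L_2$ has norm at most $C/n$ and trace at most $C/(nh')$. The statistic $\int\hat w_1\hat w_2$ is unbiased, with variance

$$2\langle\Sigma w,w\rangle+\operatorname{tr}\Sigma^2\le Cr_N^2/n+C/(n^2h').$$

For $n\asymp N/\log N$ this is at most $C\tau_N^4$, by (A·7) and the definition of $h'$. The median $Q$ of a sufficiently large multiple of $\log N$ independent copies is therefore within $C\tau_N^2$ of $\|w\|_2^2$, except with probability $N^{-A}/2$. By (A·8) and (A·9), $V=S^*+Q/r_N$ satisfies (3·4). □

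### *Proofs of the lower bounds in Theorems* 1, 2 *and* 3

**LEMMA 3.** *Let $D\ge1$ be an integer and $0<x\le1/(8D)$. There are probability measures $\mu_0$ and $\mu_1$ on $[-1,1]$ with the same moments up to order $D$, such that $\int|u|\,d\mu_1\ge x/2$ and $\int|u|\,d\mu_0\le2Dx^2$.*

*Proof.* Let $Q$ be a polynomial of degree less than $D$, and let $I=\{u:1/(8D)\le|u|\le1\}$. Bernstein's inequality gives $|Q'|\le2D\sup_{[-1,1]}|Q|$ on $[-1/2,1/2]$. It follows that $\sup_{[-1,1]}|Q|\le2\sup_I|Q|$, and then that

$$|x\{Q(x)-Q(-x)\}/2|\le4Dx^2\sup_I|Q|.$$

By the Hahn–Banach theorem, this linear functional of $Q$ is represented by a signed measure $\lambda$ on $I$ with total variation at most $4Dx^2$. Put $d\nu=u^{-1}d\lambda$. The total variation of $\nu$ is at most $32D^2x^2\le1/2$, and

$$\int u^l\,d\nu=\{x^l+(-x)^l\}/2\qquad(1\le l\le D).$$

Take $\mu_1=(\delta_x+\delta_{-x})/4+\nu_-/2$ and $\mu_0=\nu_+/2$, and complete each to a probability measure by an atom at zero. □

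*A family of distributions.* Fix a smooth density $p_0$ supported in $[-M^{-1/2},M^{-1/2}]$ that is constant and positive on an interval $[0,a]$. Let $X$ have the product density $p$ with factors $p_0$. We specify $P$ through $\eta=E(Y\mid X)$, so that the weighted group densities are $p(1\pm\eta)/2$ and $f=p\eta$.

Let $\psi\ne0$ be smooth and supported in $[0,1]^q$, with $\int\psi=0$ and $|\psi|\le1$. Place $m\asymp h^{-q}$ disjoint grid cubes of side $h$ in $[0,a]^q$, indexed by $k$. For $u\in[-1,1]^m$, put

$$\eta_u(t)=L\sum_ku_k\psi(t/h-k),\qquad L=c_0h^s,\qquad \bar u=m^{-1}\sum_k|u_k|,$$

where $c_0\le1$ is small. These functions have uniformly bounded Hölder norms. All distributions below therefore belong to both $\mathscr F$ and $\mathscr P$ when $B\ge B_0$. If $\eta_u$ is applied to $q$ coordinates of $X$, then $\|p\eta_u\|_1=\beta L\bar u$, where $\beta\asymp1$ does not depend on $u$.

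Let $Q_\mu$ be the law of the sample when the $u_k$ are independent with law $\mu$. Take $h=(\log N/N)^{1/(2s+q)}$, $D=\lceil\log N\rceil$ and the measures of Lemma 3. We claim that

$$\operatorname{TV}(Q_{\mu_0},Q_{\mu_1})\le1/N.\tag{A·10}$$

Given the $X_l$, the labels in different cubes are independent under either law. Relative to fair coins, the labels in cube $k$ have likelihood

$$\int\prod_l(1+uY_lw_l)\,d\mu(u)=\sum_jE_j\int u^j\,d\mu(u).$$

Here $w_l$ is the value of $L\psi(\cdot/h-k)$ at observation $l$, and $E_j$ is the $j$th elementary symmetric polynomial in the $Y_lw_l$. Under fair coins the $E_j$ are orthogonal, with second moments

$$\binom Nj(Ew_1^2)^j\le(Cc_0^2\log N)^j/j!.$$

The terms with $j\le D$ agree for $\mu_0$ and $\mu_1$. Summing over cubes, we bound the distance in (A·10) by

$$m\Big\{\sum_{j>D}(Cc_0^2\log N)^j/j!\Big\}^{1/2}.$$

This is at most $mN^{-2}\le1/N$ for small $c_0$, which proves the claim.

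If $x\le1/(20D)$ and $mx^2\to\infty$, Chebyshev's inequality shows that, with probability tending to one,

$$\bar u\ge x/3\ \text{ under }\mu_1,\qquad \bar u\le3Dx^2\le x/6\ \text{ under }\mu_0.\tag{A·11}$$

Indeed, the two variances are at most $1/m$ and $2Dx^2/m$.

*Theorems* 1 *and* 2. Take $q=M$ and $x=1/(20D)$. By (A·11), the values of $\Pi^*$ under the two priors lie, with probability tending to one, in sets separated by $\beta Lx/12\asymp r_{N,M}$. An estimator with maximum risk of smaller order would give a consistent test between the priors, contradicting (A·10). The same argument with $q=1$ applies to $\Pi(e_1)$, where $e_1$ is the first coordinate vector, and by rotation to any fixed direction.

*Inequality* (4·2). Take $q=1$ and

$$\eta(X)=\{\eta_u(X_{(1)})+\eta_v(X_{(2)})\}/2,$$

where $X_{(i)}$ is the $i$th coordinate. Under the first prior, the entries of $u$ and $v$ are independent with laws $\mu_1$ and $\mu_0$ respectively. Under the second prior the roles are exchanged.

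The data can be generated from two independent samples of size $N$, one with regression function $\eta_u(X_{(1)})$ and the other with $\eta_v(X_{(2)})$, by choosing between their $l$th observations with a fair coin. The distance between the two laws of the data is therefore at most $2\operatorname{TV}(Q_{\mu_0},Q_{\mu_1})$.

Write $f=f_u+f_v$ for the two terms of $p\eta$. Since $\int\eta_vp_0=0$, we have $\|f^{e_1}\|_1=\beta L\bar u/2$. For $\theta=b=e_1$, the operation (2·1) preserves the law of $X$ and removes the second term of $\eta$. Hence

$$\Delta(P)\le\beta L\bar v.\tag{A·12}$$

Given $\theta\ne\pm e_1$, there is a unit vector $\zeta\perp\theta$ with $\zeta_1=(1-\theta_1^2)^{1/2}$. Let $W_u$ be the compactly supported primitive of $\eta_u$, regarded as a function of the first coordinate. Then $|W_u|\le Lh$ and

$$2\zeta_1f_u=\partial_\zeta(pW_u)-W_u\,\partial_\zeta p.$$

The first term on the right has zero marginal along $\theta$. Therefore

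$$\|f_u^\theta\|_1\le CLh\,(1-\theta_1^2)^{-1/2}.\tag{A·13}$$

As $\|f_v^\theta\|_1\le\|f_v\|_1$, we conclude that

$$\mathscr L(\theta)\ge\beta L(\bar u-\bar v)/4-CLh\qquad(\theta_1^2\le1/2).\tag{A·14}$$

The symmetric statements hold for the second coordinate. Every unit vector has $\theta_1^2\le1/2$ or $\theta_2^2\le1/2$. Consequently, if the two laws of the data are within $1/2$ in total variation, then for $i=1$ or $i=2$ the event $\tilde\theta_i^2\le1/2$ has probability at least $1/4$ under prior $i$.

Suppose first that $(\Delta r_N)^{1/2}\ge N^{-2s/(4s+1)}$. Choose

$$x=c_1D^{-1}\min\{1,(\Delta/r_N)^{1/2}\},$$

with $c_1\le1/20$ small. Then $Lx\asymp\min\{r_N,(\Delta r_N)^{1/2}\}$. Also $x^2/h\ge cN^{1/(4s+1)}/\log N$, so that $mx^2\to\infty$ and $h=o(x)$, uniformly in such $\Delta$. On the event (A·11), inequality (A·12) gives $\Delta(P)\le3\beta LDx^2\le\Delta$, and the right-hand side of (A·14) is at least $cLx$. Together with (A·10), this proves the lower bound $c\min\{r_N,(\Delta r_N)^{1/2}\}$.

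It remains to prove the bound $cN^{-2s/(4s+1)}$ for $\Delta=0$. Use the same construction with $h=N^{-2/(4s+1)}$, with $\mu_1$ uniform on $\{-1,1\}$ and with $\mu_0=\delta_0$. For independent sign vectors $u$ and $u^\circ$,

$$1+\chi^2(Q_{\mu_1},Q_{\mu_0})=E\Big(1+\int\eta_u\eta_{u^\circ}p_0\Big)^N\le\{\cosh(CNL^2h)\}^m\le\exp(Cc_0^4).$$

For small $c_0$, the two laws of the data are thus within $1/2$ in total variation. Under the first prior $\bar u=1$ and $\bar v=0$. By (A·12), $\Delta(P)=0$, and the right-hand side of (A·14) is at least $cL\asymp N^{-2s/(4s+1)}$. The second prior is symmetric. This completes the proof of (4·2). □

### *Proof of Theorem* 4

Use the preceding construction with one change. The first coordinate now has a smooth density supported in $[-\delta,\delta]$ that is constant and positive on $[0,\delta/2]$, where $\delta$ is a small constant. Let $\eta=\eta_u(X_{(1)})$, with all $u_k=1$, cells of width $h_*=N^{-1/(2s+1)}$ in $[0,\delta/2]$, and $L=c_0h_*^s$. Then $\Delta(P_N)=0$, and $P_N\in\mathscr P$ for large $B$. Put $\sigma=(Nh)^{-1/2}$. The constants in the next two paragraphs depend on neither $\delta$ nor $c_0$.

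Along the second coordinate vector $e_2$, the estimator $\hat f^{e_2}(t)$ has mean zero. Since $\mathscr K(x,\cdot)$ has integral one and support of bounded length, its variance is at least $c\sigma^2$ for $t\in[a/4,3a/4]$. Its fourth moment is at most $C\sigma^4$, because $Nh\ge1$. Hölder's inequality gives $E\|\hat f^{e_2}\|_1\ge c_2\sigma$.

Now let $1-\theta_1^2\le\delta^2$, so that $|\theta'X|\le2\delta$. The integrated variance of $\hat f^\theta$ is at most $C\sigma^2$, whence

$$E\|\hat f^\theta-E\hat f^\theta\|_1\le C(\delta+h)^{1/2}\sigma.$$

We have $\|f\|_1\le L$. Also $f=\partial_1(pW_u)$, with $\|pW_u\|_1\le Lh_*$. Bounding the mean directly, and again after integration by parts, gives

$$\|E\hat f^\theta\|_1\le CL\min(1,h_*/h)\le CL(h_*/h)^{1/2}=Cc_0\sigma.$$

For small $\delta$ and $c_0$, it follows that $E\|\hat f^\theta\|_1\le c_2\sigma/2$ for all such $\theta$.

Changing one observation alters $\|\hat f^\theta\|_1$ by at most $C/N$, and this norm is Lipschitz in $\theta$ with constant $C/h\le CN$. McDiarmid's inequality on a net of polynomial size gives

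$$\sup_\theta\big|\|\hat f^\theta\|_1-E\|\hat f^\theta\|_1\big|=O_p\{(\log N/N)^{1/2}\}=o_p(\sigma).$$

With probability tending to one, every minimiser of the plug-in index therefore has $1-\tilde\theta_1^2>\delta^2$. By the argument for (A·13), $\|f^{\tilde\theta}\|_1=O(Lh_*)$, whereas $\|f^{e_1}\|_1\asymp L$. Hence $\mathscr L(\tilde\theta)\ge cN^{-s/(2s+1)}$. □
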